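# When Bernoulli Updates Are Fresher than Periodic Ones: A Sharp Bound for FCFS Erasure Links with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we determine how far the age of information (AoI) advantage of periodic arrivals over Bernoulli arrivals extends on a first-come-first-served (FCFS) link with memory. Both sources have rate $1/K$, where $K\ge2$ is an integer. The channel is any stationary ergodic erasure process, independent of the source, with erasure probability $0<\epsilon<1-1/K$. Whenever the average ages are finite, Bernoulli AoI minus periodic AoI exceeds $\frac{K-1}{2}(1-\epsilon/\epsilon_K)$, where $\epsilon_K=\frac{(K-1)^2}{K(2K-3)}$. This bound is the exact infimum for every $K$ and $\epsilon$. Hence periodic arrivals win on all such channels if and only if $\epsilon\le\epsilon_K$, and the smallest threshold is $\epsilon_3=4/9$. They also win whenever the successful slots form a renewal process. In contrast, for every $K\ge7$, Bernoulli arrivals win on some two-state Gilbert-Elliott (GE) channels with long memory, by a margin that approaches $K/2-\sqrt{2(K-1)}$ slots.

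## I. Introduction

Regular sampling is a standard recommendation for keeping information fresh. With exponential service, the D/M/1 queue has a smaller average AoI than the M/M/1 queue [1], and periodic generation is optimal among renewal sources of a given rate [2]. These facts parallel the classical optimality of deterministic arrivals for queueing delay [3]. General AoI formulas for independent service times are given in [4].

Wireless links have memory, which is often described by the GE model. Reference [5] studied GE servers with packet dropping, and [6] derived AoI tail bounds for a Markov on-off channel. The closest work is that of Guan and Xu [7], who analyzed the GE channel that erases exactly in its bad state. Under the preemptive last-generated-first-served (pLGFS) policy, they proved that periodic arrivals beat Bernoulli arrivals of the same rate $1/K$ by $(K-1)/2$ slots. Under FCFS, they observed the same ordering numerically. They contrasted this point-to-point behavior with multi-user networks, where Bernoulli traffic can have the smaller peak AoI because the traffic pattern shapes the interference [8].

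To our knowledge, it has not been determined whether the FCFS ordering holds on every point-to-point link. We show that channel memory can reverse it without any interference, and we find the exact extent of the reversal. For integer $K\ge 2$ and stable links, our contributions are as follows.

- We find the infimum of the Bernoulli-minus-periodic AoI gap over all stationary ergodic channels with a given erasure probability and finite AoI (Theorem 1). Over all erasure probabilities, the supremum of the Bernoulli advantage is $(K-2)/2$ slots.
- We prove the ordering observed in [7] for all renewal channels with finite AoI, which include the channel analyzed there (Theorem 2).
- We compute the long-memory limit of the gap for GE channels with an error-free good state and a bad state whose success probability lies in $(0,1/K)$ (Theorem 3). The limit can be negative when $K\ge7$. As $K\to\infty$, these channels attain the extreme advantage to first order.

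The proofs use several classical tools: the stationary solution of Lindley's recursion [9], Kingman's squaring argument [10], and the idea of tracking the age of the head-of-line packet, which yields geometric-type laws [11].

## II. System Model

We use the slotted system of [7]. Packets are generated at the beginning of a slot and wait in an infinite FCFS buffer. Let $C_t=1$ if slot $t$ is *successful* and $C_t=0$ if it is *erased*. In a successful slot, the oldest waiting packet, if there is one, is delivered at the end of the slot. The AoI $\Delta_t$ is measured at the beginning of slot $t$. It equals $t$ minus the generation slot of the latest delivered packet.

Fix an integer $K\ge2$, and let $\lambda=1/K$ and $q=1-\lambda$. We compare two sources, both independent of the channel:

- *Bernoulli arrival*: each slot contains a new packet with probability $\lambda$, independently of other slots.
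- *Periodic arrival*: every $K$th slot contains a new packet, with a uniformly distributed phase.

The channel $C=(C_t)_{t\in\mathbb Z}$ is stationary and ergodic. We write

$$\epsilon=\Pr(C_t=0),\qquad \mu=1-\epsilon,\qquad \sigma=K\mu-1=K-1-K\epsilon .$$

Throughout, we assume $0<\epsilon<q$. The upper bound is the stability condition $\sigma>0$.

At time $0$, all earlier packets have been delivered. The average AoI is $\lim_{t\to\infty}\mathbb E[\Delta_t]$, which exists in $(0,\infty]$ by Lemma 1. We denote it by $\bar\Delta_{BF}$ for Bernoulli arrival and by $\bar\Delta_{pF}$ for periodic arrival. When both are finite, the *AoI gap* is

$$D=\bar\Delta_{BF}-\bar\Delta_{pF}.$$

Thus $D<0$ means that Bernoulli arrivals are fresher.

## III. The AoI over a General Erasure Channel

In this section, we express both ages through one recursion and derive an identity for their gap.

### A. Average AoI under the two arrival models

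Let $X_t$ be i.i.d., independent of $C$, with $\Pr(X_t=k)=\lambda q^{k-1}$ for $k\ge1$. Define

$$V_t=\sup_{k\ge0}\sum_{j=1}^k(1-C_{t-j}X_{t-j}),\qquad v_t=\sup_{k\ge0}\sum_{j=1}^k(1-KC_{t-j}).\tag{1}$$

These sequences are stationary, and they are almost surely finite because $\sigma>0$. They satisfy

$$V_{t+1}=(V_t+1-C_tX_t)^+,\qquad v_{t+1}=(v_t+1-KC_t)^+.\tag{2}$$

Let $N_t$ be the number of consecutive erased slots immediately before slot $t$, so that $V_t,v_t\ge N_t$. Put

$$Y_t=V_t-N_t,\qquad d_t=\mathbb E[V_t\mid C]-v_t .$$

Jensen's inequality applied to (1) gives $d_t\ge0$. Neither $Y_t$ nor $d_t$ changes across an erased slot.

**Lemma 1.** The average ages are

$$\bar\Delta_{pF}=\frac{K+1}{2}+\mathbb E[v_t],\qquad \bar\Delta_{BF}=1+\mathbb E[V_t]+(K-1)\mathbb E[q^{Y_t}].\tag{3}$$

*Proof:* Condition on the channel. We construct a pointer $w_t$, with $w_0=-1$, such that the packets delivered by time $t$ are exactly those generated in slots up to $w_t$. The pointer stays fixed in erased slots. Let $V'_t=t-1-w_t$, and let $U_t$ be the distance from $w_t$ back to the latest arrival at or before $w_t$. Then

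$$\Delta_t=1+V'_t+U_t.$$

For periodic arrival, set $w_{t+1}=\min(w_t+K,t)$ in a successful slot. This is valid because the $K$ slots after $w_t$ contain exactly one packet, which is sent if it has already been generated. Hence $V'_t$ obeys the second recursion in (2). The pointer does not depend on the phase, so $U_t$ is uniform on $\{0,\dots,K-1\}$.

For Bernoulli arrival, in a successful slot we inspect slots $w_t+1,\dots,t$ in order and stop at the first packet. Let $w_{t+1}$ be the last slot inspected. Uninspected slots remain i.i.d., so the number inspected can be written as $\min(X_t,V'_t+1)$, with $X_t$ geometric and independent of the past. Hence $V'_t$ obeys the first recursion in (2). In a successful slot we also have

$$U_{t+1}=(U_t+V'_t+1)\,\mathbf 1\{X_t>V'_t+1\}.$$

Let $N'_t=\min(N_t,t)$. We prove by induction that

$$U_t>0\ \Rightarrow\ V'_t=N'_t,\qquad \mathbb E[U_t]=(K-1)\mathbb E[q^{V'_t-N'_t}].\tag{4}$$

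Both statements hold at $t=0$, and an erased slot preserves them. After a successful slot, $U_{t+1}>0$ forces $V'_{t+1}=0=N'_{t+1}$. Moreover, (4) gives

$$\mathbb E[U_tq^{V'_t+1}]=q^{N'_t+1}\mathbb E[U_t]=(K-1)\mathbb E[q^{V'_t+1}],$$

and therefore $\mathbb E[U_{t+1}]=\mathbb E[(V'_t+K)q^{V'_t+1}]$. On the other hand, since $(K-1)\lambda=q$,

$$(K-1)\mathbb E[q^{V'_{t+1}}\mid V'_t=n]=(K-1)\big[(n+1)\lambda q^n+q^{n+1}\big]=(n+K)q^{n+1}.$$

This completes the induction.

Now remove the conditioning. For either source, $V'_t$ is the corresponding supremum in (1) restricted to $k\le t$. Shift time $t$ to the origin and let $t\to\infty$. Monotone convergence applies to $V'_t$ and bounded convergence applies to $q^{V'_t-N'_t}$, which gives (3). ∎

In particular, $\bar\Delta_{pF}$ is finite whenever $\bar\Delta_{BF}$ is. In that case, omitting time indices,

$$D=\mathbb E[d]+(K-1)\mathbb E[q^Y]-\frac{K-1}{2}.\tag{5}$$

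### B. An identity for the AoI gap

Define

$$\epsilon_K=\frac{(K-1)^2}{K(2K-3)},\qquad g_K(\epsilon)=\frac{K-1}{2}\Big(1-\frac{\epsilon}{\epsilon_K}\Big),$$

and let $J_t=(KC_t-v_t-1)^+\in\{0,\dots,K-1\}$.

**Lemma 2.** If $\bar\Delta_{BF}<\infty$, then

$$
\begin{aligned}
(K-1)\big(D-g_K(\epsilon)\big)={}&\mathbb E\big[(1-C_t)\big(Kd_t+(K-1)^2q^{Y_t}\big)\big]\\
&+(K-1)^2\,\mathbb E\big[C_t(q^{Y_t}-q^{V_t})\big]-\tfrac12\mathbb E\big[J_t(K-1-J_t)\big].
\end{aligned}\tag{6}
$$

*Proof:* Let $I_t=(C_tX_t-V_t-1)^+$. Taking means in (2) gives $\mathbb E[I]=\mathbb E[J]=\sigma$. Conditional on being positive, $I_t$ has the law of $X_t$, whose second moment is $K(2K-1)$. Also $\Pr(I_t>0)=\mathbb E[C_tq^{V_t+1}]$. Hence

$$\sigma=(K-1)\mathbb E[C_tq^{V_t}],\qquad \mathbb E[I^2]=(2K-1)\sigma.\tag{7}$$

Next, $V_{t+1}^2+I_t^2=(V_t+1-C_tX_t)^2$, so $V_{t+1}^2-V_t^2$ is integrable. An integrable increment of a stationary sequence has mean zero, by truncation and dominated convergence. Thus

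$$2\mathbb E[V_t(KC_t-1)]=\mathbb E[(1-C_tX_t)^2]-\mathbb E[I^2].$$

The same identity holds with $(v,K,J)$ in place of $(V,X,I)$. Subtract the two, and use (7) together with $\mu\operatorname{Var}(X)=(\sigma+1)(K-1)$. This gives

$$2\mathbb E[d_t(KC_t-1)]=K-1-K\sigma+\mathbb E[J^2].\tag{8}$$

The right side equals $K\epsilon-\mathbb E[J(K-1-J)]$. Since $KC_t-1=K-1-K(1-C_t)$, it follows that

$$(K-1)\mathbb E[d]=\frac{K\epsilon}{2}+K\,\mathbb E[(1-C_t)d_t]-\tfrac12\mathbb E[J(K-1-J)].$$

By (7), we also have

$$(K-1)\mathbb E[q^Y]=\sigma+(K-1)\mathbb E\big[(1-C_t)q^{Y_t}+C_t(q^{Y_t}-q^{V_t})\big].$$

Substitute the last two equations into (5). The constant terms add up to $\frac{K\epsilon}{2(K-1)}+\sigma-\frac{K-1}{2}=g_K(\epsilon)$, which proves (6). ∎

## IV. The AoI Gap with Arbitrary Channel Memory

In this section, we give the sharp lower bound on $D$ and then treat renewal channels.

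### A. The sharp lower bound

**Theorem 1.** Let $K\ge2$ and $0<\epsilon<1-1/K$. For every stationary ergodic channel with erasure probability $\epsilon$ and $\bar\Delta_{BF}<\infty$,

$$D>g_K(\epsilon).\tag{9}$$

The infimum of $D$ over these channels equals $g_K(\epsilon)$. It is approached by channels that are functions of irreducible aperiodic finite Markov chains.

*Proof:* We charge the negative term of (6), which arises when $v_t$ returns to zero, to the slots in which $v_t$ leaves zero. Let

$$A=\{v_t=0,\ C_t=0\}=\{v_t=0,\ v_{t+1}>0\}.$$

We have $\Pr(v_t=0)>0$ because $\mathbb E[J]>0$, and $\Pr(v_t>0)\ge\epsilon>0$. Ergodicity therefore gives $\Pr(A)>0$.

On $A$ we have $N_t=0$, so $Y_t=V_t$ and $d_t=\mathbb E[V_t\mid C]$. Since $q^n\ge1-n/K$,

$$Kn+(K-1)^2q^n\ge(K-1)^2\qquad\text{for all integers } n\ge0.$$

Hence the first term of (6) is at least $(K-1)^2\Pr(A)$. The second term is nonnegative because $Y_t\le V_t$.

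The product $J_t(K-1-J_t)$ is at most $(K-1)^2/4$, and it vanishes unless $v_t>0$ and $v_{t+1}=0$. By stationarity, this event has probability $\Pr(A)$. Therefore

$$D-g_K(\epsilon)\ge\tfrac78(K-1)\Pr(A)>0.$$

The channels that approach the bound are constructed in Appendix A. ∎

Thus periodic arrivals are fresher on every channel in Theorem 1 *if and only if* $\epsilon\le\epsilon_K$. For $K=2$, this covers all stable links. For $K\ge3$, we have $4/9\le\epsilon_K<1/2$, where the first inequality reduces to $(K-3)^2\ge0$. So $4/9$ is the largest erasure probability at which the ordering is guaranteed for all periods.

As $\epsilon\to0$, the bound tends to the pLGFS gap $(K-1)/2$ found in [7]. As $\epsilon\to q$, it tends to $-(K-2)/2$. Under FCFS, memory can therefore reverse almost the entire pLGFS advantage.

The reversal has a simple explanation. Suppose that an outage starts with an empty queue. The $j$th packet after its start is generated, on average, $(K-1)/2$ slots later under Bernoulli arrival than under periodic arrival. If the channel then serves slowly enough to keep both queues backlogged, the two systems deliver their $j$th packets simultaneously. The Bernoulli packet is then fresher on average.

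### B. Renewal channels

A channel is *renewal* if the intervals between its successful slots are i.i.d. This includes memoryless channels and every GE channel whose bad state always erases.

**Theorem 2.** Let $K\ge2$. For every stable renewal channel with $\bar\Delta_{BF}<\infty$,

$$D\ge\sqrt{3K(K-1)}-\frac{3K-2}{2}>0.$$

*Proof:* Both $d_t$ and $Y_t$ are constant from the slot following a success up to and including the next success. Their values are independent of the length of this interval, whose mean is $1/\mu$. Averaging over intervals gives

$$\mathbb E[C_td_t]=\mu\mathbb E[d],\qquad \mathbb E[C_tq^{Y_t}]=\mu\mathbb E[q^Y].$$

Let $u=\sigma/\mu$, so that $1/\sigma=(K-u)/u$. By (7) and $Y\le V$, we have $(K-1)\mathbb E[q^Y]\ge u$. Since $J_t=0$ in erased slots, the Cauchy-Schwarz inequality gives $\mathbb E[J^2]\ge\sigma u$. The left side of (8) equals $2\sigma\mathbb E[d]$, so

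$$\mathbb E[d]\ge\frac{(K-1)(K-u)}{2u}-\frac K2+\frac u2 .$$

Substituting into (5) yields

$$D\ge\frac{K(K-1)}{2u}+\frac{3u}{2}-\frac{3K-2}{2}.$$

Minimizing over $u>0$ gives the stated bound. It is positive because $12K(K-1)-(3K-2)^2=3K^2-4>0$. ∎

## V. The AoI Gap over the GE Channel

In this section, we show that two channel states suffice for the reversal. The state $S_t$ moves from $G$ to $B$ with probability $p>0$ and from $B$ to $G$ with probability $r>0$. The memory is $\eta=1-p-r\in(0,1)$, and the stationary probabilities are $\pi_G=r/(p+r)$ and $\pi_B=p/(p+r)$.

Given the states, erasures are independent. A slot is always successful in state $G$, and it is successful with probability $b\in[0,\lambda)$ in state $B$. Thus $\epsilon=\pi_B(1-b)$. The analysis in [7] concerns $b=0$.

### A. Solution of the recursion

To treat both sources together, in this subsection $X$ is either geometric or identically $K$, and $V$ denotes the corresponding variable in (1). For $0<z<1$, let

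$$\kappa(z)=\frac{1-\mathbb E[z^X]}{1-z}=\sum_{i\ge0}\Pr(X>i)z^i,$$

which increases from $1$ to $K$. For $1<\kappa\le K$, define

$$F(\kappa)=\frac{\pi_G}{1-b\kappa}-\frac{\pi_B}{\kappa-1}=\frac{\mu\kappa-1}{(1-b\kappa)(\kappa-1)}.$$

For $1/\mu<\kappa\le K$, define also

$$H(\kappa)=\frac{\epsilon\kappa(1-b\kappa)}{\mu\kappa-1}.$$

**Lemma 3.** Let $0\le b<\lambda<\mu$ and $0<\eta<1$. The equation

$$\frac{\eta(1-z)}{(1-\eta)z}=F(\kappa(z))\tag{10}$$

has a unique root $z\in(0,1)$. With $\kappa=\kappa(z)$, we have $\Pr(V\ge n)=cz^{n-1}$ for $n\ge1$, where

$$1-c=\frac{(1-z)(1-\eta b\kappa)}{1-\eta}.$$

Moreover,

$$\mathbb E[V]=\frac{\eta}{1-\eta}H(\kappa).\tag{11}$$

*Proof:* The state chain is reversible. The backward walk in (1) moves up only by unit steps, and only in state $B$. The strong Markov property at its first visits to levels $1,2,\dots$ gives, for $n\ge1$,

$$\Pr(V_0\ge n\mid S_0=B)=z^n,\qquad \Pr(V_0\ge n\mid S_0=G)=\gamma z^{n-1},$$

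for some constants $z$ and $\gamma$. Here $z>0$ because $r<1$ and $b<1$, and $z<1$ because $V_0$ is finite.

Put $\chi=\mathbb E[z^X]$, $\psi=1-b+b\chi$ and $\xi=\gamma\chi/z$. By (2), $V_1\ge1$ if and only if $V_0\ge C_0X_0$. This event has probability $\psi$ given $S_0=B$, and probability $\xi$ given $S_0=G$. Conditioning on $S_1$ and using reversibility, we get

$$z=(1-r)\psi+r\xi,\qquad \gamma=p\psi+(1-p)\xi.\tag{12}$$

Eliminating $\gamma$ and $\xi$ gives

$$(z-(1-r)\psi)(z-(1-p)\chi)=pr\psi\chi.$$

Let $x=1-z$. Substituting $\chi=z-x(\kappa-1)$ and $\psi=z+x(1-b\kappa)$ reduces this equation to

$$\eta x(\kappa-1)(1-b\kappa)=z\big[r(\kappa-1)-p(1-b\kappa)\big],$$

which is (10). The root is unique because the left side of (10) decreases in $z$ and the right side increases. At the root both sides are positive, so $\kappa>1/\mu$.

Finally, $c=\pi_B\psi+\pi_G\xi$, so the first equation of (12) reads $z=\eta\psi+(1-\eta)c$. This gives the formula for $1-c$. By (10), $1/x=1+\eta/((1-\eta)F(\kappa))$, and hence

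$$\mathbb E[V]=\frac cx=\frac1x-\frac{1-\eta b\kappa}{1-\eta}=\frac{\eta}{1-\eta}\Big(\frac1{F(\kappa)}+b\kappa-1\Big).$$

The last bracket equals $H(\kappa)$. ∎

For $b=0$ and $X\equiv K$, Lemmas 1 and 3 give

$$\bar\Delta_{pF}=\frac{K+1}{2}+\frac1{1-z}-\frac1{1-\eta}.$$

This needs one root, as does Algorithm 1 of [7], but it avoids the recursion and linear system used there.

### B. The gap for long memory

**Theorem 3.** Fix $K\ge2$, $0<\epsilon<1-1/K$ and $0<b<1/K$, and keep $\pi_B=\epsilon/(1-b)$ fixed. Then

$$\lim_{\eta\to1}D=\sigma-\frac{K-1}{2}+\frac{K\epsilon}{2}\Big(\frac1\sigma+\frac{bK}{1-bK}\Big).\tag{13}$$

The infimum of this limit over $\epsilon$ and $b$ is $\sqrt{2(K-1)}-K/2$, which is negative exactly when $K\ge7$.

*Proof:* Consider either source, and let $x=1-z$. The right side of (10) is at most $F(K)$, so $x=O(1-\eta)$. Consequently $\kappa\to K$ and $\eta x/(1-\eta)\to F(K)$. Since

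$$\kappa=K-\tfrac x2\,\mathbb E[X(X-1)]+O(x^2),$$

equation (11) gives

$$\mathbb E[V]=\frac{\eta}{1-\eta}H(K)-\tfrac12H'(K)F(K)\,\mathbb E[X(X-1)]+o(1).$$

The factorial moment $\mathbb E[X(X-1)]$ is $2K(K-1)$ for Bernoulli arrival and $K(K-1)$ for periodic arrival. Direct differentiation gives

$$-H'(K)F(K)=\frac{\epsilon(1-2bK+b\mu K^2)}{\sigma(1-bK)(K-1)}=\frac{\epsilon}{K-1}\Big(\frac1\sigma+\frac{bK}{1-bK}\Big).$$

Hence $\mathbb E[d]$ converges to the last term of (13).

It remains to evaluate $\mathbb E[q^Y]$ for Bernoulli arrival. On $\{V=0\}$ we have $Y=0$, and

$$\Pr(V=0)=1-c\to F(K)(1-bK)=\frac{\sigma}{K-1}.$$

We also have $\Pr(N\ge j)\le(1-b)^j$, and $\Pr(V=n)\le x$ for $n\ge1$. Thus, for every $j\ge1$,

$$\mathbb E[q^Y\mathbf 1\{V\ge1\}]\le(1-b)^j+2jx+q^j.$$

Let $\eta\to1$ and then $j\to\infty$. Since $b>0$, this shows that $(K-1)\mathbb E[q^Y]\to\sigma$. Equation (13) now follows from (5).

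The limit increases with $b$. Using $K\epsilon=K-1-\sigma$, we see that as $b\downarrow0$ it tends to

$$\sigma+\frac{K-1}{2\sigma}-\frac K2.$$

The minimum over $0<\sigma<K-1$ is $\sqrt{2(K-1)}-K/2$, attained at $\sigma=\sqrt{(K-1)/2}$. It is negative if and only if $K^2>8(K-1)$, which for integers $K\ge2$ means $K\ge7$. ∎

Theorems 2 and 3 show that the limits $b\to0$ and $\eta\to1$ do not commute. The reversal uses a bad state that is much too slow to carry the traffic, but lasts long enough to deliver many packets.

## VI. Numerical Results

Table I evaluates the formulas above; no simulation is involved. Negative entries favor Bernoulli arrival.

**Table I.** Thresholds and extreme AoI gaps, with gaps in slots.

| $K$ | $\epsilon_K$ | $\inf D$ at $\epsilon=1/2$ | $\inf D$ over all $\epsilon$ | Infimum of the GE limit (13) |
|---|---|---|---|---|
| 3 | 0.444 | −0.125 | −0.5 | 0.5 |
| 7 | 0.468 | −0.208 | −2.5 | −0.036 |
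| 20 | 0.488 | −0.237 | −9 | −3.836 |
| 100 | 0.498 | −0.247 | −49 | −35.929 |

The experiments in [7] use $K=3$ and $\epsilon=1/2$. The first row shows that a different memory structure reverses the ordering at these same values.

For a two-state example, take $K=20$, $\epsilon=0.8$ and bad-state erasure probability $0.995$. Then (13) equals $-53/18$, so Bernoulli arrival is fresher by almost three slots for all $\eta$ sufficiently close to $1$. This gain is additive. Both ages grow like $4.8/(1-\eta)$ in this example, so the relative gain is small.

## VII. Conclusion

In this letter, we found the sharp lower bound on the FCFS AoI gap between Bernoulli and periodic arrivals of rate $1/K$, over stable stationary ergodic erasure channels with finite AoI. Periodic arrivals win on every renewal channel, and on every channel with $\epsilon\le\epsilon_K$. Above this threshold, suitable memory reverses the ordering, and for $K\ge7$ some two-state GE channels do so. We have not determined the least memory needed for the reversal, or whether a two-state channel can produce it for $3\le K\le6$.

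## Appendix A: Proof of Sharpness in Theorem 1

The quantity $C_t(q^{Y_t}-q^{V_t})$ vanishes unless $C_{t-1}=0$, in which case $Y_t=Y_{t-1}$. It is therefore at most $(1-C_{t-1})q^{Y_{t-1}}$. Thus (6) gives

$$(K-1)\big(D-g_K(\epsilon)\big)\le2K^2\,\mathbb E\big[(1-C_t)(d_t+q^{Y_t})\big].\tag{14}$$

We construct channels for which the right side tends to zero. Implied constants below depend only on $K$ and $\epsilon$.

*The channel.* Take $n$ large and let $h=\lceil n^{2/3}\rceil$. The channel is the stationary concatenation of i.i.d. blocks. Each block consists of, in order:

1. an outage of $h$ erased slots;
2. $n$ frames, each with $K-1$ erased slots followed by one successful slot;
3. a final run of $R$ successful slots.

Choose the integer random variable $R$ to have mean

$$\mathbb E[R]=\frac{h+n(K-1)}{\epsilon}-h-nK,$$

to lie within $1$ of its mean, and to take two consecutive values with positive probability. The erasure probability is then exactly $\epsilon$. The pair consisting of $R$ and the position in the block is an irreducible aperiodic finite Markov chain. Since $\epsilon<q$, the extreme values $R_-$ and $R_+$ of $R$ are both $\Theta(n)$.

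Condition on the channel, and let a block start at slot $0$. Below, $W_m$ denotes a sum of $m$ independent copies of $K-X$. These copies are centered and have all moments, so $\mathbb E[W_m^6]=O(m^3)$.

*The start of a block.* Let $\ell_m$ be the length of the longest window ending at slot $-1$ that contains exactly $m$ successful slots. By (1),

$$v_0=\sup_{m\ge0}(\ell_m-mK),\qquad V_0=\sup_{m\ge0}(\ell_m-mK+W_m).$$

For $m<R_-$ we have $\ell_m=m$. The corresponding terms of both suprema are nonpositive, because $X\ge1$.

Suppose that $m\ge R_-$ and that the window meets $i$ blocks. It contains at least $\max(i-1,1)R_-\ge iR_-/2$ slots from final runs. Each of these contributes $1-K\le-1$ to $\ell_m-mK$. Frames and final segments of frames contribute at most zero, and outages contribute at most $ih$.

Since $m\le i(n+R_+)$ and $h=o(n)$, there is a constant $a>0$ such that $\ell_m-mK\le-am$ for all large $n$. Hence $v_0=0$, and

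$$\mathbb E[V_0]\le\sum_{m\ge R_-}\mathbb E[(W_m-am)^+]\le\sum_{m\ge R_-}\frac{\mathbb E[W_m^6]}{(am)^5}=O(1/n).$$

This bound is uniform over channel realizations. Blocks have bounded length and $V$ rises by at most one per slot, so $\bar\Delta_{BF}<\infty$.

*The frames.* After each frame of the block, $v=h$. Let $V^{(j)}$ be the value of $V$ after frame $j$. Then

$$V^{(j)}=(V^{(j-1)}+K-X)^+,\qquad V^{(0)}=V_0+h,$$

with a fresh copy of $X$ at each step. Let $W_j$ now denote the partial sums of these increments, and put $W^*=\max_{j\le n}|W_j|$. Unrolling the recursion gives

$$h+W_j\le V^{(j)}\le V_0+h+W_j+(W^*-h)^+.$$

Doob's $L^6$ inequality and Chebyshev's inequality give, uniformly in $j\le n$,

$$\mathbb E[V^{(j)}]-h\le\mathbb E[V_0]+\frac{\mathbb E[(W^*)^6]}{h^5}=O(n^{-1/3}),$$

$$\mathbb E[q^{V^{(j)}}]\le q^{h/2}+\Pr(W_j<-h/2)=O(n^{-1/3}).$$

In the erased slots of frame $j+1$, for $1\le j<n$, we have $d_t=\mathbb E[V^{(j)}]-h$ and $Y_t=V^{(j)}$. The only other erased slots are the first $h+K-1$ slots of the block. They form an $O(n^{-1/3})$ fraction of the block, and in them $d_t=\mathbb E[V_0]$ and $q^{Y_t}\le1$.

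Averaging over the channel shows that the right side of (14) is $O(n^{-1/3})$. Together with (9), this proves $D\to g_K(\epsilon)$. ∎
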